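\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}[2]{\mathrm{D}(#1\|#2)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}
\title{How many entangled copies does position-based coding need\\ when the sender has bounded memory?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In position-based coding the sender does nothing to her halves of the shared states except choose which ones enter the channel. We study such codes when $\lambda$ copies of a fixed state are supplied per channel use, the copies arrive in sequence, and the sender can hold only $b$ of them at a time. Let $\rho$ be the finite-dimensional state obtained by sending half of one copy through the channel, and assume that it is not a product state. We show that the optimal rate falls short of the mutual information of $\rho$ by
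$$\frac1b\exp\left(-\Big(\frac{9}{4\chi}+o(1)\Big)\frac{\lambda}{\log\lambda}\right)$$
as $\lambda\to\infty$, uniformly in $b$. Here $\chi$ is the sandwiched $\chi^2$-divergence between $\rho$ and the product of its marginals. For $b=1$, the subset code of Anshu, Jain and Warsi guarantees a loss of order $1/\lambda$. Our result improves this almost exponentially and determines the best possible exponent. It also shows that no fixed supply and fixed memory remove the loss.
\end{abstract}

\section{Introduction}

The entanglement-assisted capacity of a quantum channel is a mutual information \cite{BSST}, and it can be reached with a very simple encoder. In the position-based coding of Anshu, Jain and Warsi \cite{AJW}, Alice and Bob share many copies of a state $\psi_{AA'}$, and the message determines which of Alice's registers goes into the channel. No gate is applied to any register. The price is the number of copies.

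To lower this price, \cite[Theorem 3]{AJW} encodes a message in an $n$-element subset of $\lambda n$ copies, sent in ascending order over $n$ uses of the channel. The guaranteed rate is within $O(2^{\mathrm{D}_{\max}}/\lambda)$ of the mutual information, where $\mathrm{D}_{\max}$ is the max-relative entropy, in bits, between $\psi_{AA'}$ and the product of its marginals. The loss is then removed in \cite[Theorem 4]{AJW} by working in rounds and reusing the registers that were not sent.

These two protocols make very different demands on Alice. If the copies reach her one after another, the first needs only a shutter, which passes or drops each register as it arrives. The second needs a quantum memory that grows with $n$. We ask whether this memory is necessary, and how many copies are needed without it.

\head{Routing codes} Alice receives $A_1,\ldots,A_w$ in this order, with $w\le\lambda n$. She can hold $b$ registers at a time, counting the one being sent. Depending on the message, she sends $n$ of them through the channel $\cN_{A\to B}$ and discards the rest. Bob measures the outputs jointly with $A'_1,\ldots,A'_w$. Let $C_b(\lambda)$ be the best rate of such codes, in nats per channel use. The subset code has $b=1$.

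\begin{theorem}\label{thm:intro}
Let $\cN_{A\to B}$ be a channel and $\psi_{AA'}$ a state, on finite-dimensional registers. Suppose that $\rho=\cN(\psi_{AA'})$ differs from $\sigma=\rho_{A'}\otimes\rho_B$, and set $\chi=\Tr[(\sigma^{-1/4}\rho\,\sigma^{-1/4})^2]-1$. Then, as $\lambda\to\infty$,
$$\mathrm{I}(A':B)_\rho-C_b(\lambda)=\frac1b\exp\left(-\Big(\frac{9}{4\chi}+o(1)\Big)\frac{\lambda}{\log\lambda}\right).$$
The term $o(1)$ may depend on $\rho$, but is uniform in $b\ge1$.
\end{theorem}

The theorem concerns encoders that only route copies of the given state. It does not limit encoders that also apply gates.

\head{Resource utilization} Equivalently, as $b\Delta\to0$, a loss of $\Delta$ costs
$$\Big(\frac49+o(1)\Big)\,\chi\,\log\frac1{b\Delta}\,\log\log\frac1{b\Delta}$$
copies per channel use. The dependence on $\Delta$ is almost logarithmic, where \cite[Theorem 3]{AJW} gives $O(1/\Delta)$. Memory is a much weaker resource. For every fixed $\lambda$ the loss is $\Omega(1/b)$, and for fixed $\lambda\ge\lfloor\chi\rfloor+1$ it is $\Theta(1/b)$. The state enters only through $\log(1+\chi)$, the sandwiched R\'enyi divergence of order two between $\rho$ and $\sigma$, which thereby acquires an operational meaning. For EPR pairs and a noiseless qubit channel, $\chi=3$.

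\head{Outline of the protocol} The loss is the correlation that remains between Bob's registers and the outputs when the message is random. For increasing codewords it is controlled by the number of channel uses in which two independent codewords send the same copy. We choose codewords whose speed, the number of copies consumed per channel use, fluctuates on all time scales. The fluctuations come from a positive Markov chain that runs from coarse scales to fine ones. Its rescaled law is close to the triangular density $\frac29(3-y)$ on $[0,3]$. Among densities on $[0,\infty)$ of mean one, this density has the least squared $L^2$ norm, namely $4/9$.

\head{Outline of the converse} A good code can rarely be slow on an interval, because it would then contain a code with fewer copies and a larger loss. This gives a lower barrier for its speed at every scale. The mean speed is at most $\lambda$, so the barrier makes the code partly predictable. We exploit this with an observable that is a sum of noncommuting terms, each acting jointly on $k$ outputs and $k$ of Bob's registers. Pinching these terms produces the sandwiched divergence. The outcome is an inequality between the costs of different losses, and solving it gives the bound.

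\subsection*{Comparison to previous works}

Anshu and Jain \cite{AJ} reduce the entanglement in one-shot coding by using more elaborate encoders. Permutations of the shared copies were used by Shor \cite{Shor} and by Wang and Hayashi \cite{WH}. Wang \cite{Wang} proves that permutations alone achieve the mutual information at $\lambda=1$. He also determines the rate when the number of permutations is limited, which is a different restriction from limited memory.

For $b=1$, classical states and \emph{uniformly random} subsets, the loss is an information rate of the deletion channel. For shared bits, Jeong and Pernice \cite{JP} prove that it is positive. Its cubic decay at high deletion probability, which is $\lambda^{-2}$ in our normalization, is the subject of \cite{Cubic}. We optimize over all codes, allow memory and treat quantum states. We know of no earlier lower bound on the loss in this setting.

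Several tools come from probability. Unpredictable paths are due to Benjamini, Pemantle and Peres \cite{BPP}, and one component of our codewords is the multiscale random speed of H\"aggstr\"om and Mossel \cite{HM}. Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} applied such paths to the detection of a path in Gaussian noise, and used weights proportional to $1/t$ in their test. Polynomial tests for an unknown starting point appear in \cite{CZ}. The use of a multilinear statistic of slowly growing degree follows the work of Berger and Lacoin \cite{BL} on directed polymers. Our Markov chain is related to the beta--gamma intertwinings of \cite{CPY}.

\section{Preliminaries}

Logarithms are natural and $[n]=\{1,\ldots,n\}$. We fix $\rho$, $\sigma$ and $\chi>0$ as in Theorem \ref{thm:intro}, and restrict $A'$ and $B$ to the supports of their marginals. Implicit constants may depend on $\rho$ and on fixed accuracy parameters, but never on $b$. For a state $\tau$ of full rank, $\langle X,Y\rangle_\tau=\Tr(X\tau^{-1/2}Y\tau^{-1/2})$ is an inner product on Hermitian operators. With $\delta=\rho-\sigma$ we have $\chi=\langle\delta,\delta\rangle_\sigma$. We write $f(y)=\frac29(3-y)$ on $[0,3]$ and $f=0$ elsewhere, so that $\int f=\int yf=1$ and $\int f^2=4/9$.

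\begin{fact}[Monotonicity in the R\'enyi order, \cite{MDSFT}]\label{f:renyi}
$\D{\xi}{\tau}\le\log\langle\xi,\xi\rangle_\tau$ for all states $\xi$.
\end{fact}

\begin{fact}\label{f:mix}
If $\xi=\sum_zp_z\xi_z$, then $\sum_zp_z\D{\xi_z}{\tau}-\D{\xi}{\tau}$ is the Holevo information of the ensemble, and is at most the entropy of $p$. Also, $\D{\xi}{\bigotimes_a\tau_a}\ge\sum_a\D{\xi_a}{\tau_a}$, where the $\xi_a$ are the marginals of $\xi$.
\end{fact}

\begin{fact}[Burkholder's inequality, \cite{Bur}]\label{f:burk}
For martingale differences $X_i$ and $q\ge2$, we have $\|\sum_iX_i\|_q\le q(\sum_i\|X_i\|_q^2)^{1/2}$.
\end{fact}

\begin{fact}[cf.\ \cite{Fin}]\label{f:finner}
Let $f_1,\ldots,f_m$ be nonnegative functions of discrete variables, with every variable occurring in at least two of them. Then the sum of $\prod_af_a$ over all variables is at most $\prod_a\|f_a\|_2$.
\end{fact}
\noindent This follows by summing over one variable at a time and using Cauchy--Schwarz.

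The next lemma uses the pinching method of \cite{Hay}. Call an operator $O$ \emph{centered} if $\Tr_R(\rho_RO)=0$ for each register $R$ on which it acts.

\begin{lemma}\label{l:obs}
For even $k$ there is a centered Hermitian operator $O$ on the $2k$ registers of $(A'B)^{\otimes k}$ with $\|O\|\le e^{O(k)}$ and
$$\theta:=\Tr\rho^{\otimes k}O=\Tr\sigma^{\otimes k}O^2,\qquad (k+1)^{-O(1)}\chi^k\le\theta\le\chi^k .$$
\end{lemma}
\begin{proof}
The operator $X=\sigma^{-1/2}\delta\sigma^{-1/2}$ is centered, since both partial traces of $\delta$ vanish. Let $O$ be the pinching of $X^{\otimes k}$ by the eigenspaces of $\sigma^{\otimes k}$. This is an average of conjugations by product unitaries that commute with the marginals, so $O$ is centered and $\|O\|\le\|X\|^k$. Hence $\Tr\rho^{\otimes k}O=\Tr\delta^{\otimes k}O=\Tr\sigma^{\otimes k}O^2$.

In an eigenbasis of $\sigma$, draw $(a,a')$ with probability $|\delta_{aa'}|^2/(\chi\sqrt{\sigma_a\sigma_{a'}})$. The variable $\log(\sigma_a/\sigma_{a'})$ is symmetric, and $\theta/\chi^k$ is the probability that $k$ independent copies of it sum to zero. This is the collision probability of a sum of $k/2$ copies, and such a sum takes $(k+1)^{O(1)}$ values.
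\end{proof}

\begin{lemma}\label{l:walk}
Let $M$ be a nonnegative $L\times L$ matrix with row sums $r_i$, column sums $c_i$ and total sum $Z>0$. If $k\geq 2$ and $\sum_i|r_i-c_i|\le\zeta Z$ with $k\zeta<1$, then
$$\sum_{i_1,\ldots,i_k}\prod_{l=1}^{k-1}M(i_l,i_{l+1})\ge L\big((1-k\zeta)Z/L\big)^{k-1}.$$
\end{lemma}
\begin{proof}
Put $d_i=\max(r_i,c_i)$. Draw $(i_1,i_2)$ from $M/Z$. Then step from $i$ to $j$ with probability $M(i,j)/d_i$, killing the walk with the remaining probability. By induction, for $l\ge2$ the walk is alive with $i_l=i$ with probability at most $c_i/Z$. So each step kills it with probability at most $\sum_i(d_i-r_i)/Z\le\zeta$, and it reaches $i_k$ with probability $p\ge1-k\zeta$.

Conditioned on survival, $\E[1/d_{i_l}]\le L/(pZ)$. The required sum equals $pZ\,\E\prod_{l=2}^{k-1}d_{i_l}$, which is at least $pZ(pZ/L)^{k-2}$ by Jensen's inequality.
\end{proof}

\begin{definition}[The speed chain]\label{d:chain}
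Fix $\eps\in(0,\frac12)$ and an integer $d\ge4$. A state is a pair $\omega=(\phi,Y)\in\mathbb{R}^d\times[\eps,3]$. Write $Z=|\phi|^2$ and $x(\omega)=YZ$. In one step, $\phi$ receives a Gaussian increment of covariance $I/d$. Independently, $Y$ is kept with probability $Z/(Z+1)$, using the value of $Z$ before the step. Otherwise it is replaced by a fresh copy of $Y_*=\eps+(1-\eps)Y_f$, where $Y_f$ has density $f$. Let $p^m_\omega$ be the density of $x(\omega_m)$ given $\omega_0=\omega$, and let $\beta=\frac{4d}{9(1-\eps)(d-2)}$.
\end{definition}

Since $\E Y_*=1$, we have $\E_\omega x(\omega_1)=(Z+1)\frac{YZ+1}{Z+1}=x(\omega)+1$.

\begin{lemma}\label{l:chain}
Let $u:[0,\infty)\to[0,\infty)$ be nonincreasing and Lipschitz, and put $y(\omega)=\log(1+Z)/\log N$. As $N\to\infty$, uniformly in $\omega$,
$$\sum_{m=1}^N\E_\omega\Big[p^m_{\omega_1}\big(x(\omega_{m+1})\big)\,u\big(y(\omega_{m+1})\big)\Big]\le\Big(\beta\int_{\min(y(\omega),1)}^1u+o(1)\Big)\log N .$$
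\end{lemma}
\begin{proof}
For a standard planar Gaussian with mean of length $v$, the squared norm has density at most $\frac1{4\pi}\int_0^{2\pi}e^{-v^2\sin^2\vartheta/2}d\vartheta=O(1/(1+v))$. Apply this to a plane containing $\phi_0$. It shows that $Z_m$ has density $O(1/\sqrt{m(m+Z_0)})$. Also $\E[1/Z_m]\le\frac{d}{(d-2)m}\le\frac2m$, because a noncentral chi-squared variable dominates the central one.

Let $R$ be the event that $Y$ is kept in all of the first $m$ steps. Iterating the one-step identity $\E[Z_11_R]=Z_0$ gives $\E[Z_m1_R]=Z_0$. By Cauchy--Schwarz, $\Pr(R)\le\sqrt{2Z_0/m}$. Off $R$, the value $Y_m$ is a copy of $Y_*$ independent of $Z_m$.

Thus $p^m_\omega\le p_1+p_2$, where $p_1$ is the density of $Y_*Z_m$ and $p_2$ is the subdensity of $Y_0Z_m$ on $R$. By convexity, $\|p_1\|_2^2\le\frac4{9(1-\eps)}\E[1/Z_m]\le\beta/m$. As $Y\ge\eps$, we obtain
$$\|p^m_\omega\|_\infty=O\Big(\frac1{\sqrt{m(m+Z_0)}}\Big),\qquad \|p^m_\omega\|_2^2\le\frac{\beta+O(\sqrt{Z_0/m})}m .$$

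Now consider $\sum_{m\le N}\E_\omega[p^m_\omega(x(\omega_m))u(y(\omega_m))]$. The terms with $m\le1+Z_0$ total $O(1)$, by the first bound. In each other term, the event $Z_m\le m/\log N$ has probability at most $2/\log N$ and contributes $O(1/(m\log N))$. On its complement, $u(y(\omega_m))\le u(\log m/\log N)+o(1)$, and we use the second bound. Summing gives the claimed right side for this sum.

Finally, apply this estimate from $\omega_1$. If $\xi$ is the first increment, then $1+Z_0\le2(1+|\xi|^2)(1+Z_1)$. Hence $\E(y(\omega)-y(\omega_1))_+=O(1/\log N)$, and the lemma follows.
\end{proof}

\section{Routing codes}

\subsection*{Description of task}

\begin{definition}
A \emph{word of memory $b$} is an injection $s:[n]\to[w]$ such that, for each $i$, fewer than $b$ indices $j>i$ have $s(j)<s(i)$. A \emph{routing code} assigns such a word to each message, possibly using shared randomness. Alice puts $A_{s(i)}$ into the $i$-th use of $\cN$, and Bob applies any measurement. The capacity $C_b(\lambda)$ is the supremum of the rates achievable with vanishing error and $w=\lfloor\lambda n\rfloor$, where $\lambda\ge1$.
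\end{definition}

The registers counted in this definition are those that must be waiting in storage when $A_{s(i)}$ is sent. We call elements of $[n]$ \emph{times} and elements of $[w]$ \emph{copies}. Bob's state $\rho_s$ has each pair $A'_{s(i)}B_i$ in the state $\rho$, and each other register independently in its marginal state. For a distribution $\mu$ on words, let $\rho_\mu=\E_\mu\rho_s$. We also write $\sigma$ for the product of all single-register marginals. Define
$$F_b(n,w)=\min_\mu\D{\rho_\mu}{\sigma},\qquad\Delta_b(\lambda)=\lim_{n\to\infty}\frac{F_b(n,\lfloor\lambda n\rfloor)}n .$$
Words can be concatenated, so $F_b$ is subadditive. It is also nonincreasing in $w$. Hence the limit exists, $\Delta_b$ is nonincreasing, and $F_b(n,w)\ge n\Delta_b(w/n)$.

Since $\D{\rho_s}{\sigma}=n\mathrm{I}(A':B)_\rho$ for every $s$, the Holevo information of $\mu$ is $n\mathrm{I}(A':B)_\rho-\D{\rho_\mu}{\sigma}$. The Holevo bound and Fano's inequality bound the rate by this quantity. The coding theorem of \cite{Hol,SW}, applied with words as letters, achieves it. Therefore
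$$C_b(\lambda)=\mathrm{I}(A':B)_\rho-\Delta_b(\lambda).$$

\begin{theorem}[Restatement of Theorem \ref{thm:intro}]\label{thm:main}
Let $\Lambda_b(K)=\inf\{\lambda\ge1:\Delta_b(\lambda)\le e^{-K}/b\}$. As $K\to\infty$, uniformly in $b$,
$$\Lambda_b(K)=\Big(\frac49+o(1)\Big)\chi K\log K .$$
\end{theorem}

The two statements are equivalent because $\Delta_b$ is monotone. The upper bound is proved in Section \ref{s:ach} and the lower bound in Section \ref{s:conv}. Auxiliary notation is local to each section.

\section{An achievability protocol}\label{s:ach}

For increasing maps $s,s'$, write $\mathrm{ov}(s,s')=|\{i:s(i)=s'(i)\}|$.

\begin{lemma}\label{l:second}
(i) If $\mu$ is supported on increasing maps, then $\D{\rho_\mu}{\sigma}\le\log\E(1+\chi)^{\mathrm{ov}(s,s')}$, where $s,s'$ are independent samples from $\mu$.

(ii) Let $z>\chi$ be an integer, and let $\hat\rho$ be the average of $\rho_s$ over all injections $[b]\to[zb]$. Then $\langle\hat\rho,\hat\rho\rangle_\sigma-1\le\chi/(z-\chi)$.
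\end{lemma}
\begin{proof}
Expand $\rho_s=\sum_{S\subseteq[n]}\delta_{s,S}$, where $\delta_{s,S}$ has $\delta$ on the pairs with $i\in S$ and marginals elsewhere. Its squared norm is $\chi^{|S|}$. On each register, the marginal is orthogonal to all traceless operators. So $\delta_{s,S}$ and $\delta_{s',S'}$ are orthogonal unless $S=S'$ and $s(S)=s'(S)$.

For increasing maps this forces $s=s'$ on $S$. Hence $\langle\rho_s,\rho_{s'}\rangle_\sigma=(1+\chi)^{\mathrm{ov}(s,s')}$, and (i) follows from Fact \ref{f:renyi}. In (ii), Cauchy--Schwarz gives the bound $\sum_{k\ge1}\chi^k\binom bk/\binom{zb}k\le\sum_{k\ge1}(\chi/z)^k$.
\end{proof}

\begin{proposition}\label{p:paths}
Fix $\chi_0,\eps'>0$. For all large $K$ there are integers $n$ and $w\le(\frac49+\eps')\chi_0nK\log K$, and a distribution on increasing maps $[n]\to[w]$, such that $\log\E(1+\chi_0)^{\mathrm{ov}(s,s')}\le ne^{-K}$.
\end{proposition}

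This gives the upper bound in Theorem \ref{thm:main}, by the following protocol.

\head{Encoding} Group the copies into cells of size $zb$ and the times into groups of size $b$. Select a cell for each group according to Proposition \ref{p:paths}, with $\chi_0=\chi/(z-\chi)$. From each selected cell, send $b$ uniformly chosen registers in uniformly random order. The resulting words have memory $b$.

\head{Loss of rate} The marginals of $\hat\rho$ are products of the marginals of $\rho$. So Lemma \ref{l:second}(i) applies with $\hat\rho$ in place of $\rho$, and gives $\Delta_b(zw/n)\le e^{-K}/b$. Thus $\Lambda_b(K)\le(\frac49+\eps')\frac z{z-\chi}\chi K\log K$ for all $b$ and all large $K$. Now take $z$ large and $\eps'$ small. A single cell also gives $\Delta_b(z)\le\frac1b\log\frac z{z-\chi}$, which is the bound $O(1/b)$ quoted in the introduction.

\begin{proof}[Proof of Proposition \ref{p:paths}]
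Fix the parameters of Definition \ref{d:chain}. For large $N$ put
$$h=\lceil\log^6N\rceil,\quad r=\lceil\log^2N\rceil,\quad a=\log^{1/3}N,\quad K=Nh,\quad n=\lfloor e^K\rfloor,\quad\gamma=(1+\eps)^2\beta\chi_0\log N .$$
If $2^\nu$ is the largest power of two dividing $j$, let $A_j=a2^\nu/(1+\nu)^2$. Then $A_j\ge4a/9$ and $\sum_{j\le K}A_j=O(aK)$. Any $m$ consecutive positive integers include a $j$ with $A_j=\Omega(am/\log^2(2m))$. Let $M_j=\lceil a\sum_{j'\le j}A_{j'}e^{j'}\rceil$.

\head{The random word} For $\tau\in[n]$, the \emph{link} $\tau$ joins $\tau-1$ to $\tau$. Give the links independent \emph{levels} in $[K]$, with $\Pr(\text{level}>j)=e^{-j}$ for $0\le j<K$. A \emph{$j$-block} is a maximal interval of $\{0,\ldots,n\}$ whose links all have level at most $j$. Blocks with different $j$ count as different objects. There is one $K$-block, and the $0$-blocks are points.

Given the levels, sample three independent families.
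\begin{itemize}
\item For a link $\tau$ of level $j$, the jump $J_\tau$ is uniform on $\{0,\ldots,M_j-1\}$.
\item Each block $P$ has a uniform variable $U_P\in[0,1]$. Let $u_\tau=\sum_{j=1}^KA_jU_{P_j(\tau)}$, where $P_j(\tau)$ is the $j$-block containing $\tau$.
\item The $K$-block has the chain state $(0,1)$. For $p=N,\ldots,1$, the $(p-1)h$-blocks inside a $ph$-block receive their states by independent steps of the chain from its state. Let $v_\tau=\gamma h\,x(\omega_{P_0(\tau)})$.
\end{itemize}
The word is
$$s(i)=i+\sum_{\tau\le i}J_\tau+\Big\lfloor\sum_{\tau\le i}(u_\tau+v_\tau)\Big\rfloor .$$
It is increasing, and $\E s(n)\le n(\gamma K+O(a^2K))=(1+o(1))\gamma Kn$. Let $s'$ be a second word with the same levels, conditionally independent of $s$. Primes will denote its variables.

\head{One gap} A \emph{gap} is an interval $g=(i,i']$. It has a length $t=i'-i$ and a level $j$, the largest level of its links. For a gap of length $t$,
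\begin{equation}\label{e:frullani}
\sum_{t\ge1}\frac{\Pr(\text{level}=j)}t=1\quad(j<K),\qquad\sum_{t\le n}\Pr(\text{level}=j)\le e^j\quad(j\le K).
\end{equation}
The first identity follows from $\sum_t(1-e^{-j})^t/t=j$.

Call $j$ \emph{regular} if $j-(\lceil j/h\rceil-1)h\ge r$. Put $p(j)=\lceil j/h\rceil$ for regular $j$, and $p(j)=\lceil j/h\rceil-1$ otherwise. This function is nondecreasing, and $(p(j)-1)h\le j-r$.

Let $g$ have level $j$, and let $p=p(j)$. For $\tau\in g$ set $\bar v_\tau=\gamma h(x(\omega_{P_{ph}(\tau)})+p)$. This is the conditional mean of $v_\tau$ given the states at levels $ph$ and above. Let $\nu_g^2=\sum_P|P\cap g|^2$, summed over the $(p-1)h$-blocks, with $\nu_g=0$ if $p=0$. Call the word \emph{tame} if
$$\Big|\sum_{\tau\in g}(v_\tau-\bar v_\tau)\Big|\le K^4\nu_g\quad\text{for all gaps }g .$$
Different $(p-1)h$-blocks contribute conditionally independent centered terms. Moreover $\|v_\tau\|_{3K}=O(K^2\log K)$, by Gaussian moments. By Fact \ref{f:burk}, the sum has $L^{3K}$ norm $O(K^3\log K)\nu_g$. Markov's inequality and a union bound show that the word is tame with probability at least $1-e^{-K}$.

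Define the error allowance
$$E_g=2+2K^4\nu_g+\sum_{1\le j'<j}A_{j'}\big(|P_{j'}(i)\cap g|+|P_{j'}(i')\cap g|\big).$$
It depends only on the levels of the links in $g$. To estimate it, condition on $g$ having level $j<K$ and on the position of its first link of that level. The other links remain independent. For $j'\le j-2$, each has level above $j'$ with probability at least $e^{-j'}/2$.

So the two intersections in $E_g$ have mean size $O(e^{j'})$ when $j'\le j-2$, and we bound them by $t$ when $j'=j-1$. Counting pairs in a common block gives $\E\nu_g^2=O(te^{j-r})$, and hence $\E\nu_g=O(e^{-r/2}(t+e^j))$. As $K^4e^{-r/2}\to0$, Equation \eqref{e:frullani} yields
\begin{equation}\label{e:allow}
\sum_t\frac1t\,\E\big[E_g1_{\text{level}=j}\big]=O\Big(\sum_{j'\le j}A_{j'}e^{j'}\Big)=O(M_j/a).
\end{equation}

\head{Many gaps} We have $(1+\chi_0)^{\mathrm{ov}(s,s')}=\sum_S\chi_0^{|S|}1\{s=s'\text{ on }S\}$. Fix the levels and $S=\{i_1<\cdots<i_k\}$. If the words agree on $S$, their increments agree on the $k-1$ gaps between consecutive points of $S$.

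In each such gap $g$, single out the jump of $s$ at the first link of top level. Let $\xi_g$ be the contribution to the difference of increments from all other jumps and from the blocks $P$ that lie strictly between the endpoints of $g$. These blocks do not meet $S$. Put
$$D_g=\xi_g+t\sum_{j'\ge j}A_{j'}\big(U_{P_{j'}(i)}-U'_{P_{j'}(i)}\big)+\sum_{\tau\in g}(\bar v_\tau-\bar v'_\tau).$$
For tame words, the difference of increments is the chosen jump, plus $D_g$, plus an error of size at most $E_g$. Given all other variables, agreement determines each chosen jump. Hence
\begin{equation}\label{e:q}
\Pr(s=s'\text{ on }S,\text{ both tame}\mid\text{levels})\le\E\prod_gq_g(D_g),\qquad q_g=\frac{1_{[-M_j-E_g,\,E_g]}}{M_j}.
\end{equation}

Arrange the gaps in a binary tree. The root is the leftmost gap of largest level. Its two subtrees are formed in the same way from the gaps to its left and to its right. Let $j^+\ge j$ be the level of the parent of $g$, with $j^+=K$ for the root. We assign numbers $c_g$ and $\kappa_g$ according to three types.
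\begin{enumerate}
\item If $j=j^+$, let $c_g=1/M_j$ and $\kappa_g=1$.
\item If $j<j^+$, and either $j^+-j\le2h$ or $j$ is not regular, let $c_g=\frac1t\int q_g$ and $\kappa_g=1/A_{j^*}$. Here $j^*\in[j,j^+)$ maximizes $A_{j^*}$.
\item Otherwise, let $c_g=\frac1t\int q_g$. Let $\omega^+$ and $\omega$ be the states of the blocks containing $g$ at levels $(\lceil j^+/h\rceil-1)h$ and $\lceil j/h\rceil h$. They are $m\ge1$ steps apart. Let $\kappa_g=p^m_{\omega^+}(x(\omega))/(\gamma h)$.
\end{enumerate}
We claim that, given the levels,
\begin{equation}\label{e:tree}
\E\prod_gq_g(D_g)\le\Big(\prod_gc_g\Big)\,\E\prod_g\kappa_g .
\end{equation}

Let $\cF_j$ be generated by the following variables of both words: all $\xi_g$, the $U_P$ of blocks of level at least $j$ that meet $S$, and the states at levels at least $p(j)h$. If $g$ has level $j$, then $D_g$ and $\kappa_g$ are $\cF_j$-measurable. Given $\cF_j$, the factors from the two subtrees of $g$ are independent. Indeed, their remaining randomness belongs to blocks of level below $j$, and no such block crosses the top link of $g$.

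Let $\Psi_g$ be the conditional mean, given $\cF_{j^+}$, of the product of the $\kappa$'s over the subtree rooted at $g$. It is a function of the states of $s$ alone. We show by induction that the corresponding conditional mean of the product of the $q$'s is at most $\sqrt{\Psi_g\Psi'_g}$ times the product of the $c$'s.

Let $\varphi^2$ be the product of $\Psi$ over the children of $g$, so that $\Psi_g=\E[\kappa_g\varphi^2\mid\cF_{j^+}]$. The inductive step is the inequality
\begin{equation}\label{e:step}
\E[q_g(D_g)\varphi\varphi'\mid\cF_{j^+}]\le c_g\sqrt{\Psi_g\Psi'_g}.
\end{equation}
For type 1, use $q_g\le c_g$ and Cauchy--Schwarz. For type 2, first integrate the variable $U_{P_{j^*}(i)}$. It has coefficient $tA_{j^*}$ in $D_g$, and is independent of $\cF_{j^+}$, $\varphi$, $\varphi'$ and the rest of $D_g$. This gives the factor $c_g\kappa_g$, and Cauchy--Schwarz finishes the step.

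For type 3, condition also on all the $U$'s and on the states at levels $(\lceil j^+/h\rceil-1)h$ and above. Since $j$ is regular, $D_g=t\gamma h(x-x')+\text{const}$. Here $x=x(\omega)$ and $x'$ are independent, with densities $p=p^m_{\omega^+}$ and $p'$. Put $p_\varphi(x)=p(x)\E[\varphi\mid x]$. By Young's convolution inequality, the conditional mean is at most $\frac{c_g}{\gamma h}\|p_\varphi\|_2\|p'_{\varphi'}\|_2$. By Jensen's inequality, $\|p_\varphi\|_2^2\le\E[p(x)\varphi^2]$. Removing the extra conditioning by Cauchy--Schwarz proves \eqref{e:step}, and hence \eqref{e:tree}.

\head{Summing over $S$} The types and the value of $\E\prod_g\kappa_g$ depend only on the sequence of levels of the gaps. This is because the sequence determines which gaps lie in a common block. Different gaps contain disjoint sets of links. So, for a fixed sequence, we may average each $c_g$ over its links and sum it over $t$ separately. By \eqref{e:frullani} and \eqref{e:allow}, the result $\bar c_g$ is $O(1/a^2)$ for type 1 and at most $1+O(1/a)$ for the other types.

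For a given $j^+$, the sum of $\bar c_g\kappa_g$ over all levels $j$ of type 1 or 2 is at most
$$O\Big(\frac1{a^2}+\frac{\log^3h}a+\frac rh\cdot\frac{\log^3K}a\Big)=o(1).$$
The three terms come from $j=j^+$, from $j^+-j\le2h$, and from the remaining irregular levels. For the last term, note that at most $r$ of any $h$ consecutive levels are irregular.

Define $\Gamma^{(D)}_j(\omega)$ as the sum of $\chi_0^{\,\text{length}+1}\big(\prod\bar c_g\big)\E\prod\kappa_g$ over all level sequences with entries at most $j$ and tree height at most $D$. Here the root is given parent level $j$, and the enclosing block of level $\lceil j/h\rceil h$ has state $\omega$. The empty sequence gives $\Gamma^{(0)}_j=\chi_0$. We claim that
$$\Gamma^{(D)}_j(\omega)\le\Phi(y(\omega)),\qquad\Phi(y)=\frac{(1+\eps)^2\chi_0}{\eps+\min(y,1)} .$$

Assume this for $D$, and split a sequence at its root. The $\kappa$'s of the two subtrees are independent given the state of the root's block at level $\lceil j_{\rm root}/h\rceil h$. Each value of $m$ in type 3 arises from at most $h$ levels. Using Lemma \ref{l:chain},
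\begin{align*}
\Gamma^{(D+1)}_j(\omega)&\le\chi_0+o(1)\Phi(0)^2+\frac{1+o(1)}\gamma\sum_{m=1}^N\E_\omega\Big[p^m_{\omega_1}(x(\omega_{m+1}))\,\Phi(y(\omega_{m+1}))^2\Big]\\
&\le\chi_0+o(1)+\frac1{(1+\eps)^2\chi_0}\int_{\min(y(\omega),1)}^1\Phi^2\ =\ \Phi(y(\omega))-\eps\chi_0+o(1).
\end{align*}
The error is uniform in $D$, $j$ and $\omega$, so the claim holds for large $N$. There are at most $n$ choices of $i_1$. Therefore
$$\E\big[(1+\chi_0)^{\mathrm{ov}(s,s')}1_{\text{both tame}}\big]\le1+n\Phi(0).$$

\head{Fixing the levels} Call a word \emph{good} if it is tame and $s(n)\le w:=\lfloor(1+\eps)\E s(n)\rfloor$. By Markov's inequality, this has probability at least $\eps/2$. Its conditional probability $\pi$ given the levels thus satisfies $\E\pi^2\ge\eps^2/4$. So for some choice of levels, the law of $s$ conditioned on being good satisfies $\E(1+\chi_0)^{\mathrm{ov}}\le4(1+n\Phi(0))/\eps^2$.

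The logarithm of this bound is at most $ne^{-(K-\log3K)}$, and $w\le(1+o(1))(1+\eps)^3\beta\chi_0nK\log K$. Consecutive values of $K=Nh$ have ratio tending to one. Taking $\eps$ small and $d$ large completes the proof.
\end{proof}

\section{A converse bound}\label{s:conv}

\subsection*{Relaxed words}

We will cut words into pieces. A stored register may cross a cut, so we first enlarge the class of words.

\begin{definition}
A \emph{relaxed word} consists of a partial injection $s$ from $[n]$ to $[w]$ and a strictly increasing map $\bar s:[n]\to[w]$, subject to the following condition. A pair $(i,s(i))$ \emph{crosses the cut} $m\in[n]$ if exactly one of $i\le m$ and $s(i)\le\bar s(m)$ holds. Each cut must be crossed by at most $2b$ pairs. Times outside the domain of $s$ are \emph{unmatched}. In $\rho_s$, their outputs are independently in the state $\rho_B$.
\end{definition}

A word of memory $b$ is a relaxed word, with $\bar s$ its increasing rearrangement. Indeed, the rank of $s(i)$ is less than $i+b$. So fewer than $b$ pairs cross a cut in one direction, and equally many cross it in the other.

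Let $\iota(x)=\min\{m:\bar s(m)\ge x\}$, or $n+1$ if there is no such $m$. This function is nondecreasing and $1$-Lipschitz. The pair $(i,s(i))$ crosses $|\iota(s(i))-i|$ cuts. Moreover, $|s(i)-\bar s(i)|$ is at most the sum of the increments of $\bar s$ adjacent to these cuts and the increment at $i$, where $\bar s(0)=0$ and $\bar s(n+1)=w$. Summing over matched times gives
\begin{equation}\label{e:disp}
\sum_i|\iota(s(i))-i|\le2bn,\qquad\sum_i|s(i)-\bar s(i)|\le5bw .
\end{equation}

Define $F(n,w;K)$ and $\Delta(\lambda;K)$ like $F_b$ and $\Delta_b$, using relaxed words with at most $e^{-K}n$ unmatched times. Concatenation again gives $F(n,w;K)\ge n\Delta(w/n;K)$. Let
$$\Lambda(K)=\inf\{\lambda\ge1:\Delta(\lambda;K)\le e^{-K}/b\}.$$
This function is nondecreasing, and $\Lambda(K)\le\Lambda_b(K)$. The converse rests on the following inequality.

\begin{proposition}\label{p:key}
Let $H=\lceil\log^8K\rceil$. As $K\to\infty$, uniformly in $b$,
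$$\sum_{3H\le m\le K/4}\frac1{\Lambda(K)-\Lambda(K-m)+2}\le\frac9{4\chi}+o(1).$$
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Apply the proposition at every integer $K'\in(K/\log K,K]$, keeping the terms with $3H\le m\le K/(4\log K)$. By telescoping, the average of $\Lambda(K')-\Lambda(K'-m)$ over $K'$ is at most $(1+o(1))m\Lambda(K)/K$. Also $2\le m/H$. Convexity of $1/x$ gives
$$\frac{(1-o(1))\log K}{(1+o(1))\Lambda(K)/K+1/H}\le\frac9{4\chi}+o(1).$$
Hence $\Lambda_b(K)\ge\Lambda(K)\ge(\frac49-o(1))\chi K\log K$.
\end{proof}

It remains to prove Proposition \ref{p:key}. Put
$$\lambda=\Lambda(K)+1,\qquad L=\lceil be^K\rceil,\qquad k=2\lceil\log^2K\rceil .$$
By Section \ref{s:ach}, $\lambda\le K^2$ for large $K$. Let $\mu$ attain $F(n,\lfloor\lambda n\rfloor;K)$, so that for large $n$
\begin{equation}\label{e:budget}
\D{\rho_\mu}{\sigma}\le2ne^{-K}/b .
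\end{equation}
We let $n\to\infty$ with all other parameters fixed, and omit terms that vanish in this limit. Probabilities refer to a word drawn from $\mu$ and a uniformly random time $i$. The speed $V_t=(\bar s(i+t)-\bar s(i))/t$ satisfies $\E V_t\le\lambda$.

\subsection*{A barrier for the speed}

Let $I=(i,i+t]$ and let $c\le t$ be a positive integer. The \emph{window} of $I$ at resolution $c$ is the smallest interval $(ca,ca']$, with $a,a'$ integers, that contains $\bar s(I)$. We intersect it with $[w]$. The \emph{restriction} of the word to $I$ keeps the pairs whose time is in $I$ and whose copy is in the window.

The restriction is a relaxed word, and its state is the reduced state of $\rho_s$. A pair with time in $I$ is lost only if it has time $i+1$ or crosses one of the cuts $i+1$ and $i+t$. So restricting creates at most $5b$ new unmatched times.

\begin{lemma}\label{l:local}
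For each interval $I$ of length $t$, let $\cE_I$ be a set of words, and let $p$ be the average of $\mu(\cE_I)$. Suppose that every mixture of restrictions of words in $\cE_I$ with a common window has relative entropy at least $\Gamma$ from $\sigma$. Then
$$\D{\rho_\mu}{\sigma}\ge\frac nt\Big(\frac{p\Gamma}2-O\big(\log(2\lambda t/c)\big)\Big).$$
\end{lemma}
\begin{proof}
Take the intervals whose left endpoints lie in one residue class modulo $2t$. Their windows are disjoint, since $\bar s$ is strictly increasing and $c\le t$. Condition on these windows and on which of the events $\cE_I$ occur.

The endpoints of the windows, divided by $c$, form a nondecreasing sequence of about $n/t$ integers bounded by $\lambda n/c+1$. So the entropy of the conditioning is $\frac ntO(\log(2\lambda t/c))$. Apply both parts of Fact \ref{f:mix}, and average over the residue class.
\end{proof}

\begin{lemma}\label{l:barrier}
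If $y\ge0$ and $be^{y+H}\le t\le be^K$, then $\Pr(V_t<\Lambda(y)-\frac14)=O(Ke^{-H})$.
\end{lemma}
\begin{proof}
Let $\cE_I$ be the event that $V_t<\Lambda(y)-\frac14$ and that $I$ has at most $e^{-y}t/2$ unmatched times. By Markov's inequality, the second condition fails with probability at most $2e^{y-K}\le2e^{-H}$.

Use resolution $c=b$. On $\cE_I$, the window has size at most $tV_t+2b<t\Lambda(y)$, and the restriction has at most $e^{-y}t$ unmatched times. By the definition of $\Lambda(y)$, Lemma \ref{l:local} applies with $\Gamma=te^{-y}/b\ge e^H$. Comparing with \eqref{e:budget} gives $p\Gamma=O(K)$.
\end{proof}

For $1\le q\le K/(3H)$, consider the lengths $t$ in the band $[be^{K-(q+1)H},be^{K-qH})$. For such $t$ set
$$v=v_q=\Lambda(K-(q+2)H)-\tfrac12,\qquad d=d_q=\lambda-v_q,\qquad W(t,x)=\frac1{td}\,f\Big(\frac{x/t-v}d\Big).$$
Set $W=0$ for all other $t$. Then $W(t,x)\le1/t$, and $W$ vanishes unless $t/2\le x\le3\lambda t$ and $be^{K/2}\le t\le be^{K-H}$. Summing over the bands, define
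$$G=\frac49\sum_t\frac1{td}=\Big(\frac49+o(1)\Big)H\sum_q\frac1{d_q}.$$
A Riemann sum gives $\sum_{t,x}W(t,x)^2=(1+o(1))G$.

For $(q+2)H\le m<(q+3)H$ we have $d_q\le\Lambda(K)-\Lambda(K-m)+2$. So Proposition \ref{p:key} follows once we show $\chi G\le1+o(1)$. Suppose instead that $\chi G\ge1+\eps$, for a fixed $\eps>0$ and some large $K$. Fix $\eta\in(0,\frac14)$ with $(1-2\eta)^2(1+\eps)>1$. We will contradict \eqref{e:budget}.

\subsection*{Many intervals are predictable}

For a relaxed word on $L$ times, let $M(i,j)=W(j-i,s(j)-s(i))$ if both times are matched, and $M(i,j)=0$ otherwise. Call the word \emph{predictable} if it has at most $K^3L$ copies, has at most $Le^{-H}$ unmatched times, and satisfies
$$\mathcal M:=\sum_{i_1<\cdots<i_k}\prod_{l=1}^{k-1}M(i_l,i_{l+1})\ge L\big((1-2\eta)G\big)^{k-1}.$$

\begin{lemma}\label{l:pred}
The restriction to a random interval of length $L$, at resolution $L$, is predictable with probability at least $\eta/2$.
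\end{lemma}
\begin{proof}
The first two conditions hold with probability $1-o(1)$, by Markov's inequality. For the third, write $Y_t=(V_t-v)/d$, so that $Y_t\ge-\lambda$ and $\E Y_t\le1$. Let $f_*(y)=\frac29(3-y)_+$, which agrees with $f$ for $y\ge0$. Define $M_*$ like $M$, with $\bar s$ in place of $s$ and $f_*$ in place of $f$, for all times in the interval.

Three estimates show that $M$ is close to $M_*$. By Lemma \ref{l:barrier}, $V_t\ge v+\frac14$ except with probability $O(Ke^{-H})$. By \eqref{e:disp}, replacing $\bar s$ by $s$ changes the speed between matched times by $O(b\lambda/t)$ on average. Finally, the expected fraction of unmatched times is $O(e^{-K})$. As $f_*(Y_t)=O(\lambda)$, these give
\begin{equation}\label{e:Mstar}
\E\sum_{i,j}|M(i,j)-M_*(i,j)|\le LGe^{-H/3}.
\end{equation}

Convexity gives $\E f_*(Y_t)\ge4/9$. Since $t\le Le^{-H}$, the total sum $Z$ of $M$ satisfies $\E Z\ge(1-o(1))LG$. Also $Z\le\frac32LG$ always. Hence $Z\ge(1-\eta)LG$ with probability at least $\eta$.

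We next compare row sums with column sums. Fix a band $[T,T')$ with its values $v$ and $d$, and let $\Theta_t=\E(3-Y_t)_+^2$. Let $Y_t^+$ and $Y_t^-$ be the values of $Y_t$ on two adjacent intervals. Their average is distributed as $Y_{2t}$, so convexity of $(3-y)_+$ gives
$$\E\big[\big((3-Y^+_t)_+-(3-Y^-_t)_+\big)^2\big]\le4(\Theta_t-\Theta_{2t}).$$
We have $|\Theta_{t+1}-\Theta_t|=O(\lambda^2/t)$. Within the band, $\Theta_t\le10$ by Lemma \ref{l:barrier}. Therefore the following sum telescopes:
$$\sum_{T\le t<T'}\frac{\Theta_t-\Theta_{2t}}t\le\sum_{T\le t<2T}\frac{\Theta_t}t+o(1)=O(1).$$
By Cauchy--Schwarz, $\sum_{T\le t<T'}\frac1t\E|f_*(Y_t^+)-f_*(Y_t^-)|=O(\sqrt H)$.

Now sum over the bands and use \eqref{e:Mstar}. The times within $Le^{-H}$ of the ends of the interval contribute only $O(\lambda LGe^{-H})$. Thus the row and column sums of $M$ obey $\E\sum_i|r_i-c_i|=O(LG/\sqrt H)$. With probability $1-o(1)$ this imbalance is at most $LG/\log^3K$. Lemma \ref{l:walk} then applies with $k\zeta=o(1)$.
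\end{proof}

\subsection*{A test for predictable words}

\begin{lemma}\label{l:test}
Every mixture of predictable words on $L$ times and $w'$ copies has relative entropy $\Omega(k)$ from $\sigma$.
\end{lemma}
\begin{proof}
A \emph{chain} is a list $c=(i_1<\cdots<i_k;\ x_1<\cdots<x_k)$ of times and copies. Its weight is $W(c)=\prod_lW(i_{l+1}-i_l,x_{l+1}-x_l)$, and we consider only chains of positive weight. Let $O_c$ be the operator of Lemma \ref{l:obs}, with its $l$-th factor on $A'_{x_l}B_{i_l}$. For a set $\cC$ of chains let $T_\cC=\sum_{c\in\cC}W(c)O_c$, and let $T$ be the sum over all chains. Our test is the spectral projector $\{T\ge\tau/2\}$, where
$$\tau=\theta L\big((1-2\eta)G\big)^{k-1}\ge Le^{-O(k)}.$$

\head{The product state} Since $O$ is centered, $\Tr\sigma O_cO_{c'}=0$ for $c\ne c'$. Hence
\begin{equation}\label{e:null}
\Tr\sigma T^2=\theta\sum_cW(c)^2\le\theta Lw'\big((1+o(1))G\big)^{k-1}\le\tau^2e^{-\Omega(k)}.
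\end{equation}
The last step uses $\theta\ge\chi^k(k+1)^{-O(1)}$, $w'\le K^3L$, the choice of $\eta$, and $k\gg\log K$. So the test accepts $\sigma$ with probability $e^{-\Omega(k)}$.

Now fix a predictable word, and write $\|X\|_s=(\Tr\rho_sX^2)^{1/2}$. We will show that $\|T-\theta\mathcal M\|_s=o(\tau)$.

\head{A moment bound} Under $\rho_s$ the registers fall into independent \emph{sites}, which are the matched pairs and the remaining single registers. Suppose that every chain in $\cC$ contains a time from a set $\mathcal A$ and a copy from a set $\mathcal B$. We claim that
\begin{equation}\label{e:crude}
\|T_\cC\|_s^2\le e^{O(k\log K)}|\mathcal A||\mathcal B| .
\end{equation}
By centering, $\Tr\rho_sO_cO_{c'}=0$ unless each site that occurs among the $4k$ entries of $c$ and $c'$ occurs at least twice. In that case the trace has size at most $e^{O(k)}$.

Since $W(t,x)\le\sqrt{3\lambda/(tx)}$, we have $W(c)\le(3\lambda)^{k/2}\alpha(i)\alpha'(x)$. Here $\alpha(i)=\prod_l(i_{l+1}-i_l)^{-1/2}$, restricted to tuples that meet $\mathcal A$ and whose differences are allowed by the support of $W$. The function $\alpha'$ is defined in the same way from the copies and $\mathcal B$. The reciprocals of the allowed differences sum to $O(K)$. So $\|\alpha\|_2^2\le k|\mathcal A|O(K)^k$, and similarly for $\alpha'$.

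There are at most $(4k)^{4k}$ patterns of coincidence among the sites. Within one tuple the sites are distinct, so in each pattern every site occurs in at least two of the four tuples. Fact \ref{f:finner} bounds the sum over each pattern by $(3\lambda)^k\|\alpha\|_2^2\|\alpha'\|_2^2$. This proves \eqref{e:crude}.

Note that $e^{O(k\log K)}e^{-H}L^2=o(\tau^2)$. We now split the chains into three classes.

\head{Bad chains} A time is \emph{bad} if it is unmatched or if $|\iota(s(i))-i|>be^H$. A copy is bad if it is matched to a bad time. By \eqref{e:disp}, there are at most $3Le^{-H}$ of each. Applying \eqref{e:crude} twice, the chains that contain a bad time or a bad copy contribute $o(\tau)$ to $\|T\|_s$.

For the remaining chains, let $\ell=\lceil3\lambda kbe^{K-H}\rceil$, which bounds the span of a chain in both coordinates. Assign to a site the value of $\iota$ at its copy. The sites of the times of a chain then have values in $[i_1-\ell,i_1+2\ell]$. The sites of its copies have values in $[\iota(x_1),\iota(x_1)+\ell]$. Call the chain \emph{far} if $|\iota(x_1)-i_1|>10\ell$, and \emph{near} otherwise.

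\head{Far chains} A far chain occupies $2k$ distinct sites, so $\|O_c\|_s^2=\theta$. Two far chains are orthogonal unless they occupy the same sites. Those sites form two groups of diameter at most $3\ell$, more than $3\ell$ apart. So the two chains either coincide or differ by exchanging the roles of the groups. By Cauchy--Schwarz and \eqref{e:null},
$$\|T_{\rm far}\|_s^2\le2\theta\sum_cW(c)^2=o(\tau^2).$$

\head{Near chains} Let $T_a$ be the sum over near chains with $(a-1)\ell<i_1\le a\ell$. Its sites have values in $[(a-11)\ell,(a+11)\ell]$. Hence $T_a$ and $T_{a'}$ are uncorrelated when $|a-a'|>22$. Apply \eqref{e:crude} to $T_a$, with $|\mathcal A|=\ell$ and with $\mathcal B$ the copies in this range. These sets $\mathcal B$ have total size $O(w')$, so
$$\mathrm{Var}_{\rho_s}(T_{\rm near})\le e^{O(k\log K)}\ell w'=o(\tau^2).$$

By centering, a chain has nonzero mean only if its copies are the partners of its times. Its times are not bad and are at least $be^{K/2}$ apart, so $s$ is increasing on them. Thus $x_l=s(i_l)$ for all $l$, and $\Tr\rho_sO_c=\theta$. It follows that $\Tr\rho_sT_{\rm near}$ equals $\theta\mathcal M$ with the tuples that contain a bad time removed. As $W(t,x)\le1/t$, the removed tuples contribute at most $3\theta kLe^{-H}K^k=o(\tau)$.

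\medskip
Together these estimates give $\|T-\theta\mathcal M\|_s=o(\tau)$. Since $\theta\mathcal M\ge\tau$, Chebyshev's inequality shows that the test accepts $\rho_s$ with probability $1-o(1)$. The test does not depend on the word, so the same holds for every mixture. Data processing completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:key}]
Apply Lemma \ref{l:local} with $t=c=L$, letting $\cE_I$ be the event that the restriction is predictable. Lemmas \ref{l:pred} and \ref{l:test} give
$$\D{\rho_\mu}{\sigma}\ge\frac nL\big(\Omega(\log^2K)-O(\log K)\big).$$
By \eqref{e:budget}, the left side is $O(n/L)$. This is a contradiction for large $K$, so $\chi G\le1+o(1)$.
\end{proof}

\subsection*{Conclusion}

Routing alone, with bounded memory and a bounded number of copies per channel use, never reaches the mutual information of a non-product state. It comes very close with few copies, and the leading exponent of the loss is set by the sandwiched collision divergence. We have not determined the lower-order terms in this exponent, and the error terms in our proofs decay slowly. It would also be interesting to find the optimal loss for small $\lambda$, and to decide whether codes that approach Theorem \ref{thm:intro} can be decoded efficiently.

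\end{document}
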